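# Sharp Consistency Thresholds for the Generalized Robust Bayesian Committee Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized robust Bayesian committee machine (GRBCM) combines $M$ Gaussian process (GP) experts that share a random communication subset. Its existing guarantee asserts consistency, without a rate, when $M=O(\sqrt n)$ for $n$ training points. We replace this by a necessary and sufficient condition with convergence rates, in every dimension and for both random and regular disjoint partitions. For the squared exponential kernel, the threshold is $n^{3/5}$ times an explicit logarithmic factor. For Matérn kernels, it lies above $\sqrt n$ under disjoint partition but can lie below $\sqrt n$ under random partition, so the existing guarantee is false in its stated generality. Beyond the threshold, GRBCM is inconsistent for every regression function. We finally prove that normalized weights give consistency for every partition and all $M=o(n)$, at the same cost.

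## 1. Introduction

GP regression on $n$ points takes $O(n^3)$ time. Aggregation models reduce this cost by fitting experts to $M$ subsets and merging their predictions. Examples are the Bayesian committee machine (Tresp, 2000), the generalized product of experts (Cao & Fleet, 2014) and the robust committee machine (Deisenroth & Ng, 2015). These rules can be inconsistent, while nested Kriging is consistent but expensive (Rullière et al., 2018; Bachoc et al., 2017).

Liu et al. (2018) introduced GRBCM to obtain consistency cheaply. Their main result, Proposition 3, states that it is consistent for positive stationary kernels and any partition, provided that $M\to\infty$ and $\lim n/M^2>0$. Later work continues to describe GRBCM as consistent (Cohen et al., 2020; Chen & Tuo, 2024). Rates are known for other distributed GP methods, under random partition (Szabó & van Zanten, 2019; Hadji et al., 2022) and spatial partition (Szabó et al., 2023). However, those analyses do not cover GRBCM, in which the communication expert can receive a large negative weight. We know of no earlier rate or necessary condition for it.

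This paper makes three contributions. First, we prove finite-sample inequalities that tie the error of GRBCM to the variance it reports. Second, we find exactly how many experts GRBCM tolerates (Table 1), and show that random partition has the lowest threshold and regular disjoint partition the highest among balanced partitions. Third, we show that normalizing the weights, in the manner of Cohen et al. (2020), removes the threshold.

## 2. GRBCM revisited

### 2.1 Data partition

**Definition 1.** The inputs $x_1,\dots,x_n$ are i.i.d. on $\Omega=[0,1]^d$, with a density bounded above and away from zero. The responses are $y_j=\eta(x_j)+\epsilon_j$, with independent $\mathcal N(0,s)$ noise and $s>0$. The test point $x_*\in(0,1)^d$ is fixed. All experts use the noise variance $s$ and a fixed kernel $k$, either squared exponential (SE) or Matérn with smoothness $\nu>0$. Its reproducing kernel Hilbert space on $\Omega$ is $\mathcal H$.

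Let $n=Mm$ with $M\ge3$ and $m\to\infty$. The communication subset $\mathcal D_c$ is a uniformly random subset of size $m$. The other points are divided into $\mathcal D_2,\dots,\mathcal D_M$ without using the responses. The corresponding inputs are $X_c,X_2,\dots,X_M$.

**Definition 2.** Fix a constant $A\ge1$. The partition is

- *random* if the other points are divided uniformly at random into subsets of size $m$;
- *balanced* if every subset has at most $Am$ points;
- *regular disjoint* if it is balanced and $X_i\subset\Omega_i$ for disjoint measurable cells $\Omega_i\subset\Omega$, each of volume at least $1/(AM)$ and diameter at most $AM^{-1/d}$.

The last two conditions need only hold with probability tending to one. By Chernoff's bound, a grid of congruent cubes is regular disjoint when $m/\log M\to\infty$.

We write $a\lesssim b$ if $a\le Cb$ with probability tending to one, where $C$ depends only on $k$, $s$, $d$, $x_*$, $A$ and the input density. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

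### 2.2 Prediction aggregation

Let $\mathcal N(\mu_c,\sigma_c^2)$ and $\mathcal N(\mu_{+i},\sigma_{+i}^2)$ be the GP predictive distributions of a noisy response at $x_*$, given $\mathcal D_c$ and $\mathcal D_c\cup\mathcal D_i$ respectively. For weights $\beta_i\ge0$, the GRBCM equations rearrange to

$$
\sigma_{\mathcal A}^{-2}=\sigma_c^{-2}+\sum_{i=2}^M\beta_i(\sigma_{+i}^{-2}-\sigma_c^{-2}),\qquad
\mu_{\mathcal A}=\mu_c+\sum_{i=2}^M w_i(\mu_{+i}-\mu_c),\tag{1}
$$

where $w_i=\beta_i\sigma_{\mathcal A}^2/\sigma_{+i}^2$. Liu et al. (2018) use the entropy weights

$$
\beta_2=1,\qquad \beta_i=\tfrac12\log(\sigma_c^2/\sigma_{+i}^2)\quad(i\ge3).\tag{2}
$$

The prediction is linear, $\mu_{\mathcal A}=\sum_j\omega_jy_j$. Given the inputs and the partition, its mean squared error is

$$
\mathrm{MSE}(\eta)=\Big(\eta(x_*)-\sum_j\omega_j\eta(x_j)\Big)^2+V,\qquad V=s\|\omega\|_2^2 .
$$

With $r=k(x_*,\cdot)-\sum_j\omega_jk(x_j,\cdot)$, define the risk

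$$
R=\|r\|_{\mathcal H}^2+V=\sup_{\|\eta\|_{\mathcal H}\le1}\mathrm{MSE}(\eta)=\mathbb E_{\eta\sim\mathcal{GP}(0,k)}\mathrm{MSE}(\eta).
$$

These equalities are standard (Kanagawa et al., 2018). An upper bound on $R$ therefore covers both $\eta\in\mathcal H$ and GP sample paths. A lower bound on $V$ applies to *every* $\eta$. We call the prediction *consistent* for $\eta$ if $\mu_{\mathcal A}\to\eta(x_*)$ and $\sigma_{\mathcal A}^2\to s$ in probability.

### 2.3 Discussion of the existing guarantee

Write $\tau_c=\sigma_c^2-s$, $\tau_i=\sigma_{+i}^2-s$ and $\tau_{\mathcal A}=\sigma_{\mathcal A}^2-s$. The first two are latent posterior variances, but $\tau_{\mathcal A}$ can be negative.

The proof of Liu et al. (2018, Appendix C) bounds $\tau_c$ by a noise-free nearest-neighbour variance, taken to be $O(m^{-2})$. With noise, however, $\tau_c\ge sk_0/(s+mk_0)$, where $k_0=k(x_*,x_*)$; take $g=k(x_*,\cdot)$ in (3) below. A different argument is therefore needed, even for $M=O(\sqrt n)$.

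For a set of inputs $Z$ and $t>0$, let $\tau(Z,t)$ be the latent posterior variance at $x_*$ computed with noise variance $ts$. The corresponding posterior covariance is the reproducing kernel of $\mathcal H$ under the norm $\|\cdot\|_{Z,t}$, so

$$
\tau(Z,t)=\sup_{g\in\mathcal H\setminus\{0\}}\frac{g(x_*)^2}{\|g\|_{Z,t}^2},\qquad
\|g\|_{Z,t}^2=\|g\|_{\mathcal H}^2+\frac1{ts}\sum_{z\in Z}g(z)^2.\tag{3}
$$

Our analysis starts from the following inequalities.

**Proposition 1.** *Let $W=\sum_iw_i$. For any kernel with $k(x_*,x_*)>0$, any inputs, any partition, any weights $\beta_i\ge0$ and any $t>0$,*

$$
\frac{\tau_{\mathcal A}^2}{\tau_c}\le R\le(1+W)^2\tau_c,\qquad
V\ge t\left(\frac{\tau_{\mathcal A}^2}{\tau(X_c,t)}-R\right).
$$

The proof is in Appendix A. In particular, if the reported variance falls below the noise level by much more than $\sqrt{\tau_c}$, the error of the mean must be large.

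## 3. Sharp consistency of GRBCM

### 3.1 Entropy weights

For large $u$, put $L(u)=\log u/\log\log u$ and

$$
h(u)=\begin{cases}u^{-1/(2\nu+d)}&\text{(Matérn)},\\ 1/L(u)&\text{(SE)},\end{cases}
\qquad v(u)=\frac1{u\,h(u)^d}.
$$

Let $\theta=2\nu/(2\nu+d)$ for Matérn and $\theta=1$ for SE. We abbreviate $h=h(m)$ and $v=v(m)$, so that $v=m^{-\theta}$ for Matérn and $v=L(m)^d/m$ for SE. Appendix B shows that $\tau_c\asymp v$ and that the full GP has risk of order $v(n)$. The behaviour of GRBCM is governed by

$$
\Lambda=\begin{cases}Mv&\text{(random partition)},\\ M/m&\text{(regular disjoint partition)}.\end{cases}
$$

**Proposition 2.** *Use the weights (2).*

*(a) For a random or regular disjoint partition,*

$$
v+V\asymp v+R\asymp v+\min\{\Lambda^2v,\,1/v\},\qquad
v+|\sigma_{\mathcal A}^2-s|\asymp v+\min\{\Lambda v,\,1\}.
$$

*For a random partition, also $V\gtrsim v$.*

*(b) For every partition, $R\lesssim v+M^2v^3$ and $|\sigma_{\mathcal A}^2-s|\lesssim v+Mv^2$.*

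*(c) For every balanced partition, $v+R\gtrsim\min\{(M/m)^2v,\,1/v\}$.*

These rates give our main result.

**Proposition 3.** *Use the weights (2) with a random or regular disjoint partition. If*

$$
\Lambda^2v\to0,\tag{4}
$$

*then GRBCM is consistent for every $\eta\in\mathcal H$ and for $\eta\sim\mathcal{GP}(0,k)$. If (4) fails, it is not consistent for any function $\eta$. Condition (4) is equivalent to $M=o(M_*)$, with $M_*$ as in Table 1.*

*Moreover, the condition for random partition is sufficient for every partition. When $\eta\sim\mathcal{GP}(0,k)$, the condition for regular disjoint partition is necessary for every balanced partition.*

**Table 1.** The threshold $M_*$.

| Kernel | Random partition | Regular disjoint partition |
|---|---|---|
| SE | $n^{3/5}L(n)^{-3d/5}$ | $n^{3/5}L(n)^{-d/5}$ |
| Matérn | $n^{3\nu/(5\nu+d)}$ | $n^{(3\nu+d)/(5\nu+2d)}$ |

Both propositions are proved in Appendix C. The mechanism is that each informative expert corrects the *same* error of the communication expert, which has size $\sqrt v$. Rule (1) adds these corrections with total weight of order $\Lambda$, and so overshoots by $\Lambda\sqrt v$ when $1\ll\Lambda\ll1/v$.

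**Remark 1.** Three entries of Table 1 always exceed $\sqrt n$ by a power of $n$. The Matérn entry for random partition does so exactly when $\nu>d$. For $\nu\le d$, the choice $M=\sqrt n$ satisfies the hypotheses of Proposition 3 of Liu et al. (2018), yet GRBCM is inconsistent even for $\eta\equiv0$.

**Remark 2.** Under random partition, $V\gtrsim v$ for every $M$. Adding experts thus never improves the order of the risk of the communication expert alone.

The upper bounds extend to responses outside $\mathcal H$. This matters for the SE kernel, whose space contains only analytic functions.

**Proposition 4.** *Use the weights (2) with a balanced partition. For every bounded $\eta$,*

$$
\mathrm{MSE}(\eta)\lesssim(v+M^2v^3)\inf_{g\in\mathcal H}\big(1+\|g\|_{\mathcal H}^2+m\|\eta-g\|_\infty^2\big).
$$

*For a regular disjoint partition, $M^2v^3$ may be replaced by $(M/m)^2v$. In particular, with the SE kernel and $M=O(\sqrt n)$, GRBCM is consistent for every $\eta$ in the Hölder class $C^b(\Omega)$ with $b>3d/2$.*

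The proof is in Appendix D.

### 3.2 Normalized weights

The overshoot cannot occur if the weights sum to one. We replace (2) by

$$
\beta_i=\frac{\tau_i^{-T}}{\sum_{j=2}^M\tau_j^{-T}},\qquad T=1+\log M,\quad 2\le i\le M.\tag{5}
$$

This is an instance of the tempered softmax weighting of Cohen et al. (2020), applied to the augmented experts. It is also a smooth form of the smallest-variance rule discussed by Rullière et al. (2018). We add the following guarantee.

**Proposition 5.** *Use the weights (5), and let $k(x_*,x_*)>0$.*

*(a) For any kernel, inputs, partition and $M$,*

$$
R\le\sigma_{\mathcal A}^2-s\le\min\{\tau_c,\ 3\min_i\tau_i\}.
$$

*(b) Let $k$ be any continuous kernel, and let $x_*$ lie in the support of any input distribution. For every partition and all $M=o(n)$, the prediction is consistent for $\eta\in\mathcal H$ and for $\eta\sim\mathcal{GP}(0,k)$. Under Definition 1, $R\lesssim v$.*

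*(c) Under Definition 1, with a Matérn kernel and a grid of $M-1$ congruent cubes, $R\lesssim n^{-\theta}+1/m$. The risk has the same order as that of the full GP whenever $M=O(n^{d/(2\nu+d)})$.*

The proof is in Appendix E. Part (c) is a pointwise analogue of the posterior contraction results of Szabó et al. (2023) for spatially glued experts.

### 3.3 Complexity

The weights (5) use only the variances that GRBCM already computes. For a balanced partition and $n'$ test points, both versions take $O(nm^2+n'nm)$ time. With the SE kernel, $M=O(\sqrt n)$ makes the term $nm^2$ at least of order $n^2$. Proposition 3 allows $n^{9/5+o(1)}$, and Proposition 5 allows growth arbitrarily close to linear.

## 4. Toy example

Take $d=1$, uniform inputs, $k(x,x')=\exp(-|x-x'|)$ and $M=m=\sqrt n$. Then $\nu=1/2$ and $v=n^{-1/4}$. The propositions give the following risks.

| Weights | Random partition | Equal intervals |
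|---|---|---|
| Entropy (2) | $R\asymp V\asymp n^{1/4}$ | $R\lesssim n^{-1/4}$ |
| Normalized (5) | $R\lesssim n^{-1/4}$ | $R\asymp n^{-1/2}$ |

With entropy weights and random partition, the mean squared error diverges for every $\eta$. The reported variance is inconsistent too, since $\Lambda v=1$. With normalized weights and equal intervals, the aggregation attains the rate of the full GP.

## 5. Conclusions

For random and regular disjoint partitions, GRBCM is consistent exactly when $\Lambda^2v\to0$, and normalized weights need only $m\to\infty$. Our analysis assumes fixed hyperparameters. The negative results concern aggregation of noisy responses, as GRBCM was originally defined. Learned hyperparameters and the latent-space variant considered by Cohen et al. (2020) are not treated here.

## A. Proof of Proposition 1

Neither $R$ nor $V$ depends on $\eta$, so we compute them under $\eta=f\sim\mathcal{GP}(0,k)$. Put

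$$
e(z)=f(z)-\mu_c(z),\qquad e=e(x_*),\qquad \zeta_i=\mu_{+i}-\mu_c,\qquad \Delta_i=\tau_c-\tau_i .
$$

Posterior means are orthogonal projections. Hence $e$ and $\zeta_i$ are uncorrelated with the responses in $\mathcal D_c$, and

$$
\operatorname{cov}(e,\zeta_i)=\operatorname{var}\zeta_i=\Delta_i\in[0,\tau_c].
$$

The error $E=f(x_*)-\mu_{\mathcal A}=e-\sum_iw_i\zeta_i$ has variance $R$. The triangle inequality gives $\sqrt R\le(1+W)\sqrt{\tau_c}$.

Since $\sigma_{+i}^{-2}-\sigma_c^{-2}=\Delta_i/(\sigma_c^2\sigma_{+i}^2)$, equation (1) yields

$$
\sum_iw_i\Delta_i=\sigma_{\mathcal A}^2\sigma_c^2(\sigma_{\mathcal A}^{-2}-\sigma_c^{-2})=\tau_c-\tau_{\mathcal A}.
$$

Thus $\operatorname{cov}(E,e)=\tau_{\mathcal A}$, and Cauchy–Schwarz gives $\tau_{\mathcal A}^2\le R\tau_c$.

Finally, $r(z)=\operatorname{cov}(E,f(z))$, and $E$ is uncorrelated with the responses in $\mathcal D_c$. Therefore $r(x_*)=\operatorname{cov}(E,e)=\tau_{\mathcal A}$. For $x_j\in X_c$ we also have $0=\operatorname{cov}(E,y_j)=r(x_j)-s\omega_j$. Applying (3) to $r$ gives

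$$
\tau_{\mathcal A}^2\le\tau(X_c,t)\Big(\|r\|_{\mathcal H}^2+\frac st\sum_{x_j\in X_c}\omega_j^2\Big)\le\tau(X_c,t)\,(R+V/t).\qquad\square
$$

## B. Estimates for a single expert

Let

$$
\|g\|_{(u)}^2=\|g\|_{\mathcal H}^2+u\|g\|_{L^2(\Omega)}^2,\qquad \varphi_u(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_{(u)}^2}.
$$

Up to scaling, $1/\varphi_u$ is the regularized Christoffel function studied by Pauwels et al. (2018). The estimates in this appendix use standard methods.

**Lemma 1.** *There are $a,\gamma>0$ such that, for large $u$ and all $g\in\mathcal H$:*

*(i) $\varphi_u(x_*)\lesssim v(u)\lesssim\inf_\Omega\varphi_u$, and $\sup_\Omega\varphi_u\lesssim u^{-a}$.*

*(ii) If $0<\delta\le1$ and $|z-x_*|\le\delta h(u)$, then $|g(z)-g(x_*)|^2\lesssim\delta^\gamma v(u)\|g\|_{(u)}^2$.*

*(iii) For SE, $\sup_\Omega|\nabla g|^2\lesssim L(u)^{2d+4}u^{-1}\|g\|_{(u)}^2$.*

*Proof for Matérn.* Put $\alpha=\nu+d/2$. The spectral density is comparable to $(1+|\xi|^2)^{-\alpha}$, so $\mathcal H$ is the restriction of the Sobolev space $H^\alpha(\mathbb R^d)$, with equivalent norm. The extension operator $\mathcal E$ of Stein (1970, Chapter VI) is bounded from $H^j(\Omega)$ to $H^j(\mathbb R^d)$ for all integers $j\ge0$. By interpolation it is also bounded for $j=\alpha$.

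Since $h(u)^{2\alpha}=1/u$, Fourier scaling gives

$$
\|F(h(u)\,\cdot)\|_{H^\alpha}^2\asymp v(u)\big(\|F\|_{H^\alpha}^2+u\|F\|_{L^2}^2\big)
$$

for $F\in H^\alpha(\mathbb R^d)$. Consequently,

$$
\|(\mathcal Eg)(h(u)\,\cdot)\|_{H^\alpha}^2\lesssim v(u)\|g\|_{(u)}^2,\qquad
v(u)\,\|F|_\Omega\|_{(u)}^2\lesssim\|F(h(u)\,\cdot)\|_{H^\alpha}^2.\tag{6}
$$

The space $H^\alpha$ embeds in the bounded Hölder functions of any order below $\min\{\nu,1\}$. With the first inequality in (6), this proves (ii) and $\sup_\Omega\varphi_u\lesssim v(u)$. The second inequality, applied to a smooth bump of width $h(u)$ centred at $x$, gives $\varphi_u(x)\gtrsim v(u)$.

*Proof for SE.* Let the amplitude be $\sigma_f^2$ and the length-scales be $l=(l_1,\dots,l_d)$. Put $\Phi(x)=\exp(-\sum_jx_j^2/(2l_j^2))$. In multi-index notation, $\mathcal H$ consists of the functions

$$
g=\Phi\sum_\iota c_\iota x^\iota\quad\text{with}\quad\|g\|_{\mathcal H}^2=\sigma_f^{-2}\sum_\iota c_\iota^2\,\iota!\,l^{2\iota}<\infty
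$$

(Steinwart et al., 2006). We also use the classical Legendre estimate (Nevai, 1979): uniformly in $x\in[0,1]$ and $p\ge1$,

$$
\sup_{\deg q\le p}\frac{q(x)^2}{\|q\|_{L^2[0,1]}^2}\asymp\frac{p}{\sqrt{x(1-x)}+1/p}.\tag{7}
$$

For polynomials on $\Omega$ of degree at most $p$ in each coordinate, the supremum is the product of the one-dimensional ones.

Write $L=L(u)$ and take $p=\lceil2L\rceil$, so that $p!=u^{2+o(1)}$. Split $g=\Phi(q+q')$, where $q$ collects the terms with $|\iota|\le p$. By Cauchy–Schwarz,

$$
\sup_\Omega\big(|q'|^2+|\nabla q'|^2\big)\le \frac{C^p}{p!}\|g\|_{\mathcal H}^2\le\frac{\|g\|_{\mathcal H}^2}{u}.
$$

It follows that $\|q\|_{L^2}^2\lesssim\|g\|_{(u)}^2/u$. On a fixed neighbourhood of $x_*$, estimate (7) and Bernstein's polynomial inequality give $q^2\lesssim L^d\|q\|_{L^2}^2$ and $|\nabla q|^2\lesssim L^{d+2}\|q\|_{L^2}^2$. On all of $\Omega$, estimate (7) and Markov's polynomial inequality give $q^2+|\nabla q|^2\lesssim L^{2d+4}\|q\|_{L^2}^2$. These prove all the upper bounds.

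For the lower bound, let $q$ have degree at most $p_0=\lfloor L/(2d)\rfloor$ in each coordinate. The coefficients of shifted Legendre polynomials grow at most exponentially in the degree, so

$$
\|\Phi q\|_{\mathcal H}^2\le C^{p_0}(p_0!)^d\|q\|_{L^2}^2\le u^{2/3}\|q\|_{L^2}^2.\tag{8}
$$

Hence $\|\Phi q\|_{(u)}^2\lesssim u\|q\|_{L^2}^2$. Maximizing over $q$ with (7) gives $\varphi_u(x)\gtrsim L^d/u$ on $\Omega$. $\square$

**Lemma 2.** *Let $Z$ consist of $m$ i.i.d. inputs, and fix $t\in(0,1]$. With probability tending to one, $\|g\|_{Z,t}^2\asymp\|g\|_{(m/t)}^2$ for all $g\in\mathcal H$ simultaneously. The constants do not depend on $t$.*

*Proof.* We use Lemma 1 of Oliveira (2010), which holds in separable Hilbert spaces. If $Y_1,\dots,Y_m$ are i.i.d. with $\|Y_j\|\le B$ and $\|\mathbb EY_1Y_1^*\|\le1$, it gives

$$
\mathbb P\Big(\Big\|\frac1m\sum_jY_jY_j^*-\mathbb EY_1Y_1^*\Big\|\ge\frac12\Big)\le4m^2\exp\Big(-\frac m{80B^2}\Big).
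$$

Equip $\mathcal H$ with the squared norm $N(g)=\|g\|_{\mathcal H}^2+\frac m{ts}\mathbb Eg(x_1)^2$. This is comparable to $\|g\|_{(m/t)}^2$, uniformly in $t$. Let $\ell_z$ represent evaluation at $z$ in this norm, and set $Y_j=\sqrt{m/(ts)}\,\ell_{z_j}$.

Then $\|\mathbb EY_1Y_1^*\|\le1$, and Lemma 1(i) gives $B^2=O(m^{1-a})$ for fixed $t$. The probability above therefore tends to zero. Outside that event, $\frac12N(g)\le\|g\|_{Z,t}^2\le\frac32N(g)$. $\square$

Since $v(m/t)/v(m)\to t^\theta$, the two lemmas show that, for each fixed $t\in(0,1]$ and with probability tending to one,

$$
\tau(Z,1)\asymp v,\qquad \tau(Z,t)\le C_0t^\theta v,\tag{9}
$$

where $C_0$ does not depend on $t$. In particular, $\tau_c\asymp v$. Using $n$ inputs in place of $m$ shows that the full GP has risk of order $v(n)$.

## C. Proofs of Propositions 2 and 3

Put $S_1=\sum_{i\ge3}\Delta_i$ and $S_2=\sum_{i\ge3}\Delta_i^2$. Write $\|\cdot\|_c=\|\cdot\|_{X_c,1}$. Let $k_c$ be the posterior covariance given $\mathcal D_c$, and let $\kappa=k_c(x_*,\cdot)$, so that $\|\kappa\|_c^2=\tau_c$. We work on the event of Lemma 2 on which $\|\cdot\|_c\asymp\|\cdot\|_{(m)}$.

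**Step 1: reduction to $S_1$ and $S_2$.** The experts' predictive variances lie in $[s,s+k_0]$. Hence $\beta_i=\frac12\log(1+\Delta_i/\sigma_{+i}^2)\asymp\Delta_i$ for $i\ge3$. Since $\beta_2=1$, equation (1) gives $\sigma_{\mathcal A}^{-2}=\sigma_{+2}^{-2}+Q$ with $Q\asymp S_2$. Therefore

$$
w_2\asymp\frac1{1+S_2},\qquad W\lesssim1+\frac{S_1}{1+S_2},\qquad
\tau_2-\tau_{\mathcal A}\asymp\frac{S_2}{1+S_2}.\tag{10}
$$

For every partition, $S_1\lesssim Mv$ and $S_2\lesssim Mv^2$. Proposition 2(b) follows from (10) and Proposition 1.

**Step 2: a random partition has $S_2\gtrsim Mv^2$.** By (9), we can fix $t\in(0,1)$ such that $C_0t^\theta v\le\tau_c/2$. Call $i\ge3$ good if $\tau(X_i,t)\le C_0t^\theta v$. Each $X_i$ is an i.i.d. sample, so every index is good with the same probability, which tends to one. By Markov's inequality, at least half of the indices are good with probability tending to one.

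For a good $i$, consider

$$
\psi(\lambda)=\sup_{g\ne0}\frac{g(x_*)^2}{\|g\|_c^2+\lambda s^{-1}\sum_{z\in X_i}g(z)^2},\qquad\lambda\ge0.
$$

This is a supremum of convex functions, so it is convex. It satisfies $\psi(0)=\tau_c$, $\psi(1)=\tau_i$ and $\psi(1/t)\le\tau(X_i,t)\le\tau_c/2$. Thus $\tau_i\le(1-t)\tau_c+t\tau_c/2$, which gives $\Delta_i\ge t\tau_c/2$.

**Step 3: a balanced partition with $M\ge m$ has $S_2\gtrsim(M/m)v$.** We have

$$
\operatorname{var}(e(z)-e)=\sup_{g\ne0}\frac{(g(z)-g(x_*))^2}{\|g\|_c^2}.
$$

By Lemma 1(ii), we can fix $\delta>0$ such that this is at most $\tau_c/4$ on the ball $\mathcal B$ of radius $\delta h$ about $x_*$. For $z\in\mathcal B$, it follows that $\operatorname{cov}(e,e(z))\ge\tau_c/2$ and $\operatorname{var}e(z)\le9\tau_c/4$.

The number of inputs in $\mathcal B$ outside $X_c$ is binomial, with mean of order $nh^d=M/v\to\infty$. With probability tending to one, it is at least $2c_1M/v$ for a constant $c_1>0$. Subsets with fewer than $c_1/v$ points in $\mathcal B$ account for at most $c_1M/v$ of these points. By balance, at least $c_1M/(Amv)$ subsets each have at least $c_1/v$ points in $\mathcal B$.

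For such a subset, let $\bar e$ be the average of $y_j-\mu_c(x_j)$ over its points in $\mathcal B$. Since $\bar e$ is a linear function of the responses in $\mathcal D_c\cup\mathcal D_i$,

$$
\Delta_i\ge\frac{\operatorname{cov}(e,\bar e)^2}{\operatorname{var}\bar e}\ge\frac{\tau_c^2/4}{9\tau_c/4+sv/c_1}\gtrsim v.
$$

As $M/(mv)\to\infty$, discarding $i=2$ does not change the order of the count. Hence $S_2\gtrsim(M/m)v$.

**Step 4: a regular disjoint partition has $S_1\lesssim1+M/m$.** The Gaussian conditioning formula and the formula for the minimum of a ridge objective give

$$
\Delta_i=\kappa(X_i)^{\mathsf T}\big[k_c(X_i,X_i)+sI\big]^{-1}\kappa(X_i)
=\min_{g\in\mathcal H}\Big\{\|g\|_c^2+\frac1s\sum_{z\in X_i}(\kappa(z)-g(z))^2\Big\}.\tag{11}
$$

*Matérn kernel.* Let $\rho=\max\{h,AM^{-1/d}\}$. Fix a smooth compactly supported $\chi$ equal to one on $[-1,2]^d$. For $j\in\mathbb Z^d$, let $g_j$ be the restriction to $\Omega$ of $\chi(\cdot/\rho-j)\,\mathcal E\kappa$.

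Uniformly in $\lambda\ge1$,

$$
\sum_{j\in\mathbb Z^d}\|\chi(\cdot/\lambda-j)F\|_{H^\alpha}^2\lesssim\|F\|_{H^\alpha}^2.
$$

For integer orders this follows from Leibniz's rule and bounded overlap. For other orders it follows by interpolating the linear map $H^\alpha\to\ell^2(H^\alpha)$. Taking $\lambda=\rho/h$ and $F=(\mathcal E\kappa)(h\,\cdot)$, and using both parts of (6), we obtain $\sum_j\|g_j\|_c^2\lesssim\|\kappa\|_c^2\lesssim v$.

Assign each cell to one cube $\rho(j+[0,1]^d)$ that it meets. The cell then lies in $\rho(j+[-1,2]^d)$, so $g_j=\kappa$ on it. By (11), $\Delta_i\le\|g_j\|_c^2$. Comparing volumes, at most $AM(3\rho)^d$ cells are assigned to each $j$. Therefore

$$
S_1\lesssim M\rho^dv\lesssim(Mh^d+1)v=M/m+v.
$$

*SE kernel.* Choose $z_i\in\Omega_i$ with $\kappa(z_i)^2\le AM\int_{\Omega_i}\kappa^2$. In (11), use

$$
g_i=\frac{\kappa(z_i)}{k_c(z_i,z_i)}\,k_c(z_i,\cdot).
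$$

Lemma 1(i) gives $k_c(z_i,z_i)\gtrsim v$. Also, $m\|\kappa\|_{L^2}^2\lesssim\|\kappa\|_c^2\lesssim v$. Hence

$$
\sum_i\|g_i\|_c^2=\sum_i\frac{\kappa(z_i)^2}{k_c(z_i,z_i)}\lesssim\frac Mv\|\kappa\|_{L^2}^2\lesssim\frac Mm.
$$

The function $g_i$ is an orthogonal projection of $\kappa$, so $\|\kappa-g_i\|_c^2\le\tau_c$. Moreover, $\kappa-g_i$ vanishes at $z_i$. With $L=L(m)$, Lemma 1(iii) gives $(\kappa-g_i)^2\lesssim M^{-2/d}L^{2d+4}v/m$ on $\Omega_i$. Summed over all data points, the residual terms in (11) are at most a constant times

$$
(M/m)\,M^{-2/d}L^{3d+4}.
$$

If $M^{2/d}\ge L^{3d+4}$, this is at most $M/m$. Otherwise $M$ is bounded by a power of $L$, and the expression is at most $L^{O(1)}/m=o(1)$.

**Step 5: the rates.** Put $\Gamma=\Lambda/(1+\Lambda v)\asymp\min\{\Lambda,1/v\}$. For both partitions in Proposition 2(a), the preceding steps give

$$
S_1\lesssim1+\Lambda,\qquad S_2\le\tau_cS_1\lesssim(1+\Lambda)v,\qquad S_2\gtrsim\Lambda v\ \text{ if }\Lambda\ge1.
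$$

By (10) and Proposition 1,

$$
W\lesssim1+\Gamma,\qquad V\le R\lesssim(1+\Gamma)^2v,\qquad|\tau_{\mathcal A}|\lesssim(1+\Gamma)v.\tag{12}
$$

If $\Lambda\ge1$, then (10) also gives $-\tau_{\mathcal A}\ge c\Gamma v-Cv$. Hence there is a constant $\Lambda_0\ge1$ such that, for $\Lambda\ge\Lambda_0$ and large $m$, we have $\Gamma\ge1$ and

$$
-\tau_{\mathcal A}\ge c_2\Gamma v,\qquad R\ge\tau_{\mathcal A}^2/\tau_c\gtrsim\Gamma^2v.\tag{13}
$$

In this range, Proposition 1 together with (9), (12) and (13) gives

$$
V\ge t\,\Gamma^2v\left(\frac{c_2^2}{C_0t^\theta}-C_2\right),
$$

where $c_2$, $C_0$ and $C_2$ do not depend on $t$. Fixing $t$ small gives $V\gtrsim\Gamma^2v$. For $\Lambda<\Lambda_0$, all the quantities compared in Proposition 2(a) are of order $v$. This proves its two-sided estimates.

The derivation of (13) used only the lower bound on $S_2$. By Step 3, it holds for every balanced partition with $\Lambda=M/m$. This proves Proposition 2(c), which is trivial for $M/m<\Lambda_0$.

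It remains to show $V\gtrsim v$ for a random partition with $\Lambda<\Lambda_0$. Let $\omega'$ and $r'$ be the analogues of $\omega$ and $r$ for $\mu_{+2}$. As in Appendix A, $r'(x_*)=\tau_2$, $\|r'\|_{\mathcal H}^2\le\tau_2$, and $r'(x_j)=s\omega'_j$ on $X_2$. By (3),

$$
s\sum_{x_j\in X_2}(\omega_j')^2\ge t\left(\frac{\tau_2^2}{\tau(X_2,t)}-\tau_2\right).
$$

By (9), $\tau_2\asymp v(2m)\asymp v$, and the right side is $\gtrsim v$ for small fixed $t$. On $X_2$ we have $\omega_j=w_2\omega'_j$, and $w_2\gtrsim1$ by (10). This completes the proof of Proposition 2.

**Step 6: the thresholds.** If (4) holds, then $\Lambda v\to0$ too, so $R\to0$ and $\sigma_{\mathcal A}^2\to s$ in probability. For $\eta\in\mathcal H$, we have $\mathrm{MSE}(\eta)\le\max\{1,\|\eta\|_{\mathcal H}^2\}R$. Consistency follows from the conditional Chebyshev inequality, and likewise under the GP model. Proposition 2(b) gives the same conclusion for every partition when $M^2v^3\to0$.

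If (4) fails, then along a subsequence $V\ge c>0$ with probability tending to one. For any fixed $\eta$, the mean $\mu_{\mathcal A}$ is conditionally Gaussian with variance $V$. Along that subsequence,

$$
\mathbb P\big(|\mu_{\mathcal A}-\eta(x_*)|\le\varepsilon\big)\le\frac{2\varepsilon}{\sqrt{2\pi c}}+o(1),
$$

which rules out consistency. Under the GP model the error is conditionally $\mathcal N(0,R)$, so the same argument with Proposition 2(c) proves necessity for balanced partitions.

Finally, substitute $m=n/M$. For Matérn, $\Lambda^2v$ equals $M^{2+3\theta}/n^{3\theta}$ under random partition and $M^{4+\theta}/n^{2+\theta}$ under disjoint partition. For SE, it equals $M^5L(m)^{3d}/n^3$ and $M^5L(m)^d/n^3$ respectively. In the SE case, each of (4) and $M=o(M_*)$ forces $m\ge n^{2/5}$ eventually, so $L(m)\asymp L(n)$. This gives Table 1. $\square$

## D. Proof of Proposition 4

Each of $\mu_c$ and $\zeta_i$ is a linear combination of at most $(A+1)m$ responses. The noise contribution to $\operatorname{var}e$ or $\operatorname{var}\zeta_i$ is at most $\tau_c$, so each coefficient vector has squared Euclidean norm at most $\tau_c/s$. Since $mv\ge1$ for large $m$, Cauchy–Schwarz gives

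$$
1+\|\omega\|_1\lesssim(1+W)\sqrt{mv}.
$$

For any $g\in\mathcal H$, the absolute bias at $\eta$ is at most

$$
\|g\|_{\mathcal H}\sqrt R+(1+\|\omega\|_1)\|\eta-g\|_\infty.
$$

Both bounds now follow from $V\le R\lesssim(1+W)^2v$. We use $W\lesssim1+Mv$ in general, and $W\lesssim1+M/m$ for a regular disjoint partition.

For the last claim, $M=O(\sqrt n)$ means $M=O(m)$. With $L=L(m)$, we then have $v+M^2v^3=O(L^{3d}/m)$. By Jackson's theorem, there is a polynomial $q$ of degree at most $\lfloor L/(2d)\rfloor$ with $\|\eta/\Phi-q\|_\infty=O(L^{-b})$. By (8), $g=\Phi q$ satisfies $\|g\|_{\mathcal H}^2=O(m^{2/3})$. Therefore

$$
\mathrm{MSE}(\eta)=O_{\mathbb P}\big(L^{3d}m^{-1/3}+L^{3d-2b}\big)\to0.
$$

The variance converges by Proposition 2(b). $\square$

## E. Proof of Proposition 5

**(a)** Since $\sum_i\beta_i=1$, we have $\sigma_{\mathcal A}^{-2}=\sum_i\beta_i\sigma_{+i}^{-2}$ and $\sum_iw_i=1$. Thus $\mu_{\mathcal A}=\sum_iw_i\mu_{+i}$ is a convex combination. Jensen's inequality and the harmonic–arithmetic mean inequality give

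$$
R\le\sum_iw_i\tau_i=\sigma_{\mathcal A}^2-s\le\sum_i\beta_i\tau_i\le\tau_c.
$$

Furthermore,

$$
\sum_i\beta_i\tau_i\le\Big(\sum_i\beta_i\tau_i^T\Big)^{1/T}=\Big(\frac{M-1}{\sum_i\tau_i^{-T}}\Big)^{1/T}\le M^{1/T}\min_i\tau_i\le3\min_i\tau_i.
$$

**(b)** We use a standard local argument; compare Lederer et al. (2019). Let $N_\delta$ count the points of $X_c$ within distance $\delta$ of $x_*$. The posterior mean has risk no larger than the average of their responses, so

$$
\tau_c\le\sup_{|z-x_*|\le\delta}\operatorname{var}\big(f(z)-f(x_*)\big)+s/N_\delta.
$$

The first term tends to zero with $\delta$, by continuity of $k$. For fixed $\delta$, we have $N_\delta\to\infty$ in probability as $m\to\infty$. Hence $\tau_c\to0$, and (a) gives consistency. The rate follows from (9).

**(c)** Let $\rho=\min\{(M-1)^{-1/d},h(n)\}$. Choose a cube $K\ni x_*$ of side $\rho$ inside the closure of one cell $\Omega_i$. The number $N$ of points of $X_i$ in $K$ satisfies

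$$
N\gtrsim n\rho^d\ge\min\{m,n^\theta\}\to\infty.
$$

Given $g\in\mathcal H$, split the Fourier transform of $\mathcal Eg$ at frequency $1/\rho$, and put $J=\lfloor\nu\rfloor+1$. By Cauchy–Schwarz, the high-frequency part is bounded by $C\rho^\nu\|g\|_{\mathcal H}$. The derivatives of order $J$ of the low-frequency part are bounded by $C\rho^{\nu-J}\|g\|_{\mathcal H}$. Taylor's theorem therefore gives a polynomial $q$ of degree less than $J$ with

$$
\sup_K|g-q|\lesssim\rho^\nu\|g\|_{\mathcal H}.
$$

Given $N$, the points in $X_i\cap K$, rescaled to the unit cube, are i.i.d. with a density bounded below uniformly in $n$. Apply Chebyshev's inequality to each entry of the empirical Gram matrix of the monomials of degree less than $J$. Its smallest eigenvalue is then $\gtrsim1$. Hence $q(x_*)^2\lesssim N^{-1}\sum_{z\in X_i\cap K}q(z)^2$ for all such $q$, and

$$
g(x_*)^2\lesssim\frac1N\sum_{z\in X_i\cap K}g(z)^2+\rho^{2\nu}\|g\|_{\mathcal H}^2.
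$$

By (3), $\tau_i\lesssim1/N+\rho^{2\nu}\lesssim1/m+n^{-\theta}$. Part (a) transfers this bound to $R$.

Finally, $R$ is at least the risk of the full GP, which has order $n^{-\theta}$ by (9). The two orders agree when $m\gtrsim n^\theta$, that is, when $M=O(n^{d/(2\nu+d)})$. $\square$
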